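\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Resistant clustering under entry-wise contamination:\\ How far apart must the centroids be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clustering of $n$ observations with $p$ features when each entry of the data matrix is replaced by an arbitrary value, independently with probability $\varepsilon<1/2$. The noise is i.i.d., symmetric and unimodal, and needs no moments. There is a fixed, known number of clusters of comparable size. Any two centroids differ by at least $\Delta$ in at least $s$ features, the other features are unrestricted, $s\gg\log n+p/n$, and $\log p\ll n$. We find the sharp minimax thresholds for $\Delta$ in terms of the maximal bias $b$ of the univariate median. With known centroids the threshold is $2b$. With unknown centroids, labelling all but a vanishing fraction of the observations has threshold $4b$. It is attained by a convex fusion program that uses neither $\varepsilon$ nor the noise distribution. When the rows are independent, exact recovery has an explicit threshold that rises from $4b$ to $6b$ as $s/p$ falls to zero. When outlying values may depend on other rows and $s/p\to0$, it has threshold $(4b+o(1))\log(p/s)/\log\{(1-\varepsilon)/\varepsilon\}$. Given $\varepsilon$, the noise distribution, $s$ and $\Delta$, both exact recovery thresholds are attained in polynomial time.
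\end{abstract}
\textbf{Keywords:} Cellwise outliers, convex clustering, exact recovery, fusion, resistance.

\section{Introduction}

Convex clustering gives every observation its own centroid and fuses the centroids with a convex penalty \citep{hocking}. \citet{sun} combined this penalty with a coordinate-wise Huber loss. They proved that, under a condition on the tuning parameters, the estimated centroids stay bounded as long as fewer than half of the rows of the data matrix are replaced. Their main simulations concern a different problem, in which outliers hit randomly chosen \emph{entries}, the noise may be heavy-tailed, and success means finding the clusters. Row-wise theory says little about that problem. If each entry is contaminated with probability $\varepsilon$, a row with $p$ features is clean with probability $(1-\varepsilon)^p$, so in high dimensions every row is an outlier.

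We determine when clusters can be recovered under such contamination. Suppose that the noise entries are i.i.d.\ with a symmetric unimodal distribution function $F$, and let
\begin{equation}\label{eq:b}
b=F^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)
\end{equation}
be the largest bias that contamination can cause in a median \citep{huber64}. Consider a fixed number of clusters of comparable size, any two of which differ by at least $\Delta$ in at least $s$ features. We call these features \emph{strong} and assume nothing about the others. When $s\gg\log n+p/n$ and $\log p\ll n$, the minimax thresholds for $\Delta$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Goal & Contamination & Threshold\\
\hline
all labels, centroids known & either kind & $2b$ (classical)\\
all but $o(n)$ labels & either kind & $4b$\\
all labels, $s/p\to\rho$ & row-independent & $\Delta^*(\rho)\in[4b,6b]$, with $\Delta^*(0)=6b$\\
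all labels, $s/p\to0$ & adaptive & $(4b+o(1))\log(p/s)\big/\log\frac{1-\varepsilon}{\varepsilon}$\\
\hline
\end{tabular}
\end{center}
The positions of the outliers are always random and their values are worst-case. Adaptive values may depend on the whole sample. The function $\Delta^*$ is given in \eqref{eq:star}.

Three things in this table have no counterpart for clean data. First, not knowing the centroids doubles the threshold, however large $n$ is. Second, exact recovery can need a larger $\Delta$ than almost exact recovery, even when $s$ is far larger than $\log n$. Third, this extra cost is caused by weakly informative features. If every feature is either strong or carries no signal, exact recovery is possible above $4b$. Contamination can disguise a weak feature as a strong one, and then use it to mislabel a chosen observation.

All our upper bounds for unknown centroids start from one convex program. As in convex clustering, each observation has its own parameters, and these are fused in pairs. The parameters are windows rather than points, and the fit is measured by signs. The program has a finite-sample guarantee for arbitrary centroids, which also allows some rows to be replaced entirely.

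\paragraph{Related work}
Independent entry-wise, or cellwise, contamination was formalized by \citet{alqallaf}; see \citet{hubert} for a survey. Clustering methods for such data include those of \citet{farcomeni}, \citet{zaccaria} and \citet{puchhammer}, the last with a cellwise breakdown analysis. Optimality results under corruption of coordinates exist for mean estimation \citep{liu} and for classification with known parameters \citep{delgosha}. \citet{dorsi} study sparse principal components under bounded adversarial perturbations, and \citet{even} studies thresholds for clustering with missing entries. For row-wise outliers, strong clustering guarantees are given by \citet{charikar}, \citet{dklp} and \citet{jana}. These need many rows drawn from the clean model. We are not aware of earlier sharp recovery thresholds for clustering under entry-wise contamination.

Several ingredients are borrowed. The overlap of contamination neighbourhoods and the threshold $2b$ are due to \citet{huber64,huber65}. \citet{dasgupta} used coordinate-wise medians for heavy-tailed mixtures. Our program uses a semidefinite co-membership matrix in the spirit of \citet{peng}, and couples label distributions as in \citet{kleinberg}. Constraining a solution to have noise as well behaved as the true noise is an idea of \citet{hopkins} and \citet{kothari}. The leave-one-out refinement follows \citet{gao}. \citet{moitra} showed, for block models, that seemingly helpful changes can move a threshold.

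\section{Resistant Clustering with Fused Windows}\label{sec:method}

Let $z_1,\dots,z_n\in\{1,\dots,K\}$ be labels, with $2\le K\le n$, and let $\theta_1,\dots,\theta_K\in\mathbb R^p$ be centroids. Throughout, the noise variables $W_{ij}$ are i.i.d.\ with a density $f$ that is continuous, positive, even, and nonincreasing on $[0,\infty)$. Gaussian, $t$ and Cauchy noise all qualify. The unobserved indicators $\Omega_{ij}$ are i.i.d.\ Bernoulli$(\varepsilon)$ and independent of $W$, with $0<\varepsilon<1/2$. We observe a matrix $X\in\mathbb R^{n\times p}$ such that
\[
X_{ij}=\theta_{z_ij}+W_{ij}\qquad\text{whenever }\Omega_{ij}=0 .
\]
These entries are \emph{clean}. Under \emph{adaptive} contamination the other entries are an arbitrary randomized function of $(z,\theta,W,\Omega)$. The contamination is \emph{row-independent} if, in addition, the triples of rows $(X_i,W_i,\Omega_i)$ are independent over $i$. In neither case need the outlying values be identically distributed.

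With $b$ as in \eqref{eq:b}, define
\[
G(x)=2(1-\varepsilon)F(x)-1 .
\]
This is the mean of the sign that equals $+1$ if an entry is clean with noise below $x$, and $-1$ otherwise. The function $G$ is strictly increasing and $G(b)=0$. The error of a labelling is $\err(\hat z,z)=\min_\pi\#\{i:\hat z_i\ne\pi(z_i)\}$, where $\pi$ ranges over permutations.

Whatever the outliers are, an entry has probability at most one half of lying above the window $[\theta_{z_ij}-b,\theta_{z_ij}+b]$, and likewise of lying below it. We therefore look for the narrowest windows, shared within $K$ groups of rows, that have this property up to random fluctuation.

Let $\cT_j$ be the set of values in column $j$. For a width $h\ge0$ and $t\in\cT_j$, put
\[
S_j^+(i,t)=2\cdot\one\{X_{ij}>t+h\}-1,\qquad S_j^-(i,t)=2\cdot\one\{X_{ij}<t\}-1 .
\]
The unknowns are a symmetric $n\times n$ matrix $Z$ and, for each column $j$, three $n\times|\cT_j|$ matrices $Q_j,V_j^+,V_j^-$ and a diagonal $|\cT_j|\times|\cT_j|$ matrix $D_j$. Write $V^\pm=(V_1^\pm,\dots,V_p^\pm)$, $D=\diag(D_1,\dots,D_p)$ and $\kappa=6\sqrt{n+p}$. Let $m\ge0$ be the number of rows that may be discarded. The constraints, for all $i,l,j,t$ and both signs, are
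\begin{align}
&Q_j(i,t)\ge0,\qquad \sum_tQ_j(i,t)=Z_{ii}\le1,\qquad \tr Z\ge n-m,\qquad\tr D_j\le K,\label{P1}\\
&Z_{il}\le\sum_t\min\{Q_j(i,t),Q_j(l,t)\},\label{P2}\\
&\begin{pmatrix}Z&Q_j\\Q_j^\top&D_j\end{pmatrix}\succeq0,\label{P3}\\
&V_j^\pm(i,t)\ge Q_j(i,t)S_j^\pm(i,t),\qquad
\begin{pmatrix}\kappa^2I_n&V^\pm\\(V^\pm)^\top&D\end{pmatrix}\succeq0 .\label{P4}
\end{align}
For fixed $h$ these constraints are convex. One should read $Q_j(i,t)$ as the weight that row $i$ gives to the window $[t,t+h]$ in column $j$, and $Z_{il}$ as the degree to which rows $i$ and $l$ are fused. When $m=0$, \eqref{P2} is the fusion constraint $\frac12\|Q_j(i,\cdot)-Q_j(l,\cdot)\|_1\le1-Z_{il}$. Constraint \eqref{P3} limits the number of groups. Constraint \eqref{P4} replaces the loss function: it requires the signs to be dominated by a matrix no larger than noise.

Let $\cH=\{|X_{ij}-X_{lj}|:i,l\le n,\ j\le p\}$. Take the smallest $h\in\cH$ for which the constraints are feasible, and any feasible $Z$. The largest $h\in\cH$ is always feasible, with a single group and $V^\pm=0$. Put $A_i=\{l:Z_{il}\ge4/5\}$. For $k=1,\dots,K$ in turn, choose the set $A_i$ with the most unlabelled rows and give those rows the label $k$. Label any remaining rows arbitrarily. We call the result $\hat z$ the \emph{fused window estimator}. Its only inputs are $X$, $K$ and $m$.

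\begin{theorem}[Informal Statement]
For a fixed number of clusters of comparable size and $s\gg1+p/n$ strong features, the fused window estimator with $m=0$ mislabels $o(n)$ rows for every fixed $\Delta>4b$. No estimator can guarantee this for $\Delta\le4b$.
\end{theorem}

\section{Threshold Analysis}\label{sec:analysis}

Our first result holds for arbitrary centroids. It measures separation by
\[
g=\min_{k\ne k'}g_{kk'},\qquad g_{kk'}^2=\sum_{j=1}^p\Big[G\Big(\frac{|\theta_{kj}-\theta_{k'j}|}2-b\Big)\Big]_+^2 ,
\]
where $[x]_+=\max(x,0)$. A feature contributes exactly when its gap exceeds $4b$.

\begin{theorem}\label{thm:sdp}
There is a universal constant $C$ with the following property. Let the contamination be adaptive, and let up to $m$ rows, chosen after seeing the data, also be replaced arbitrarily. Suppose that $g>0$ and that every cluster has more than
\[
R=C\Big\{Km+\frac{K^6(n+p)}{g^2}\Big\}
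\]
rows. Then the fused window estimator satisfies $\err(\hat z,z)\le R$ with probability at least $1-e^{-(n+p)}$.
\end{theorem}

The proof is in Appendix~\ref{app:sdp}. From now on $m=0$, and we fix $f$, $\varepsilon$, $K$ and $\alpha\in(0,1/(2K)]$.

\begin{definition}
The class $\cP(s,\Delta)$, for $1\le s\le p$ and $\Delta>0$, consists of all $(z,\theta)$ such that every cluster has at least $\alpha n$ rows and
\[
\#\{j:|\theta_{kj}-\theta_{k'j}|\ge\Delta\}\ge s\qquad\text{for all }k\ne k'.
\]
An estimator achieves \emph{exact recovery} if $\mathbb P\{\err(\hat z,z)=0\}\to1$ uniformly over the class and the allowed contaminations. Exact recovery is \emph{impossible} if, for every estimator, the worst case of this probability is at most $1/2+o(1)$.
\end{definition}

For $\Delta>4b$ we have $g^2\ge sG(\Delta/2-b)^2$ on $\cP(s,\Delta)$. If $\Delta$ is fixed and $s/(1+p/n)\to\infty$, Theorem~\ref{thm:sdp} therefore gives $O((n+p)/s)=o(n)$ errors. The constant $4$ cannot be improved.

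\begin{theorem}\label{thm:four}
Let $\Delta\le4b$ and $\lfloor n/(K+1)\rfloor\ge\alpha n$. For every estimator there are a parameter in $\cP(p,\Delta)$ and a row-independent contamination such that $\mathbb E\,\err(\hat z,z)\ge\frac12\lfloor n/(K+1)\rfloor$. Exact recovery is also impossible.
\end{theorem}

We study exact recovery in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad s/\log n\to\infty,\qquad p=o(ns),\qquad\log p=o(n).
\end{equation}
For $\rho\in[0,1]$ define
\begin{equation}\label{eq:star}
\Delta^*(\rho)=\inf\big\{\Delta>4b:\ \rho\,G(\Delta/2)+(1-\rho)\,G(\Delta/2-2b)>0\big\}.
\end{equation}
This function decreases from $6b$ at $\rho=0$ to $4b$ at $\rho=\varepsilon/\{\varepsilon+G(2b)\}$, and is constant afterwards. In the next three results the estimators may use $f$, $\varepsilon$ and the parameters of the class.

\begin{theorem}\label{thm:six}
Assume \eqref{eq:regime}, let $s/p\to\rho$, and fix $\Delta$. Under row-independent contamination, a polynomial-time estimator achieves exact recovery over $\cP(s,\Delta)$ if $\Delta>\Delta^*(\rho)$. Exact recovery is impossible if $\Delta<\Delta^*(\rho)$.
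\end{theorem}

\begin{theorem}\label{thm:log}
Assume \eqref{eq:regime}, let $s/p\to0$, fix $\eta\in(0,1)$, and put
\[
\Delta^\sharp=\frac{4b\log(p/s)}{\log\{(1-\varepsilon)/\varepsilon\}} .
\]
Under adaptive contamination, a polynomial-time estimator achieves exact recovery over $\cP(s,\Delta)$ if $\Delta\ge(1+\eta)\Delta^\sharp$. Exact recovery is impossible if $\Delta\le(1-\eta)\Delta^\sharp$.
\end{theorem}

The estimators are described in Section~\ref{sec:impl} and analysed in Appendix~\ref{app:exact}. Here we prove the lower bounds, which show where the thresholds come from. They use the following observation of \citet{huber64}. Write $f_a(x)=f(x-a)$.

\begin{lemma}\label{lem:huber}
If two densities $u_1,u_2$ satisfy $\int\max(u_1,u_2)\le1/(1-\varepsilon)$, there are densities $\psi,\phi_1,\phi_2$ with $\psi=(1-\varepsilon)u_r+\varepsilon\phi_r$ for $r=1,2$. This applies to $f_a$ and $f_{a'}$ when $|a-a'|\le2b$, and we then write $\psi=\psi_{a,a'}$.
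\end{lemma}

\begin{proof}
The density $\psi=\max(u_1,u_2)/\int\max(u_1,u_2)$ dominates $(1-\varepsilon)u_r$. Symmetry and unimodality give $\int\max(f_a,f_{a'})=2F(|a-a'|/2)$, and $2F(b)=1/(1-\varepsilon)$.
\end{proof}

Thus an entry can be given the law $\psi_{a,a'}$ whether its centroid is $a$ or $a'$. If all gaps are at most $2b$, two clusters can be made identical in law, even when the centroids are known. Conversely, with known centroids and $\Delta>2b$, compare each strong entry with the midpoint of the two centroids. Each vote dominates an independent sign of mean $G(\Delta/2)>0$, so the majority errs with probability at most $\exp\{-sG(\Delta/2)^2/2\}$. This is the first line of the table.

In the constructions below, clusters $3,\dots,K$ have fixed members, fixed centroids far from all others in every feature, and outlying values equal to zero. Their law never changes, so we describe only the first two clusters.

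\begin{proof}[Proof of Theorem~\ref{thm:four}]
Split the rows into $K+1$ groups of size at least $\lfloor n/(K+1)\rfloor$, and let $I_1,I_2,I_3$ be the three groups not used for clusters $3,\dots,K$. Under the first hypothesis the clusters are $I_1\cup I_2$ and $I_3$, with centroids $-\Delta/4$ and $3\Delta/4$ in every feature. Under the second they are $I_1$ and $I_2\cup I_3$, with centroids $-3\Delta/4$ and $\Delta/4$. The centroid of every entry in these groups differs by $\Delta/2\le2b$ between the hypotheses. By Lemma~\ref{lem:huber}, the data can have the same law under both.

The groups $I_1$ and $I_2$ share a label under only one hypothesis. The two labellings are therefore at distance at least $\lfloor n/(K+1)\rfloor$ in $\err$, and the triangle inequality gives the bound. Also, the two probabilities of exact recovery sum to at most one.
\end{proof}

In the next two proofs the first two clusters are named $+$ and $-$. Their centroids are $\pm(a_1,\dots,a_p)$, with random i.i.d.\ $a_j$. Rows $2,\dots,n$ have fixed labels, split evenly among the $K$ clusters, and row $1$ has an independent uniform label $\sigma\in\{+,-\}$. We show that $X$ is independent of $\sigma$, so that any estimator succeeds with probability at most $1/2$. We also show that the parameter lies in $\cP(s,\Delta)$ with probability $1-o(1)$. Together these facts make exact recovery impossible.

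\begin{proof}[Proof of Theorem~\ref{thm:six} (lower bound)]
By Theorem~\ref{thm:four} we may assume $4b<\Delta<\Delta^*(\rho)$. The expression in \eqref{eq:star} is strictly increasing in $\Delta$, so it is negative. Since $G(\Delta/2)>0$, we have $\rho<1$, and we can choose $\rho'\in(\rho,1)$ with
\begin{equation}\label{eq:rhoprime}
\rho'F(\Delta/2)+(1-\rho')F(\Delta/2-2b)\le F(b).
\end{equation}
Let $a_j=\Delta/2$ with probability $\rho'$, and $a_j=\Delta/2-2b$ otherwise. By the law of large numbers, at least $s$ features are strong with probability $1-o(1)$.

In rows $i\ge2$ of cluster $\pm$, give the entries independently the law $\psi_{\pm\Delta/2,\,\pm(\Delta/2-2b)}$. This is possible for both values of $a_j$, so these rows are independent of $(a,\sigma)$ and of row $1$.

Given $\sigma$, and averaging over $a_j$, a clean entry of row $1$ has density
\[
u_\sigma=\rho'f_{\sigma\Delta/2}+(1-\rho')f_{\sigma(\Delta/2-2b)} .
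\]
We have $u_-(x)=u_+(-x)$, and $u_+\ge u_-$ on $[0,\infty)$ because $\Delta/2-2b>0$. Hence $\int\max(u_+,u_-)=2\int_0^\infty u_+\le2F(b)$ by \eqref{eq:rhoprime}. Lemma~\ref{lem:huber} gives densities $\phi_\pm$ such that $\psi=(1-\varepsilon)u_\sigma+\varepsilon\phi_\sigma$ does not depend on $\sigma$. Draw the outlying values of row $1$ from $\phi_\sigma$. Its entries are then i.i.d.\ with density $\psi$ for either label. Given the parameter, all entries are generated independently, so the contamination is row-independent.
\end{proof}

Adaptive contamination can decide how to disguise a feature after seeing whether row $1$ is clean there. This allows a whole ladder of weak features, each rung hiding the one above it.

\begin{proof}[Proof of Theorem~\ref{thm:log} (lower bound)]
Let $q=\varepsilon/(1-\varepsilon)$ and $L=\lceil\Delta/(4b)\rceil$. Put $a_j=2b\ell_j$, where $\ell_j$ takes the value $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell\propto q^\ell$. Features with $\ell_j=L$ are strong. Since
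\[
\pi_L\ge(1-q)q^L\ge(1-q)\,q\,(s/p)^{1-\eta},
\]
we have $p\pi_L/s\to\infty$. So at least $s$ features are strong with probability $1-o(1)$.

Define the apparent level $\tau_j=\ell_j+\Omega_{1j}$. Conditionally on the parameter and on everything in row $1$, give the other entries of column $j$ in cluster $\pm$ independently the law $\psi_{\pm2b(\tau_j-1),\,\pm2b\tau_j}$. This is possible because $\ell_j\in\{\tau_j-1,\tau_j\}$. If $\Omega_{1j}=1$, draw $X_{1j}$ from $f_{-2\sigma b\tau_j}$ when $\tau_j\le L$, and from $f_0$ when $\tau_j=L+1$.

Given $\sigma$, the pairs $(\tau_j,X_{1j})$ are i.i.d. For $1\le\tau\le L$ their joint density is
\[
\pi_\tau(1-\varepsilon)f_{2\sigma b\tau}(x)+\pi_{\tau-1}\,\varepsilon f_{-2\sigma b\tau}(x).
\]
This does not depend on $\sigma$, because $\pi_\tau(1-\varepsilon)=\pi_{\tau-1}\varepsilon$. For $\tau=0$ and $\tau=L+1$ the densities are $\pi_0(1-\varepsilon)f_0(x)$ and $\pi_L\varepsilon f_0(x)$. The conditional law of the other rows depends only on $(\tau_1,\dots,\tau_p)$. Hence $X$ is independent of $\sigma$.
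\end{proof}

Both constructions use features whose gaps lie strictly between $0$ and $\Delta$. Our last result, proved in Appendix~\ref{app:exact}, shows that this is unavoidable.

\begin{proposition}\label{prop:noweak}
Assume \eqref{eq:regime} and fix $\Delta>4b$. On the subclass of $\cP(s,\Delta)$ in which every gap $|\theta_{kj}-\theta_{k'j}|$ is either $0$ or at least $\Delta$, a polynomial-time estimator achieves exact recovery under adaptive contamination.
\end{proposition}

\section{Implementation}\label{sec:impl}

The fused window estimator solves at most $pn^2$ semidefinite feasibility problems of polynomial size, with bounded variables and integer coefficients. As usual, polynomial time refers to solving them to exponentially small tolerance. The inequalities used for rounding in Appendix~\ref{app:sdp} have constant slack, which absorbs this tolerance.

For exact recovery we add a weighted vote. It depends on a weight function $v$.

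\begin{algorithm}\label{alg}
\leavevmode
\begin{enumerate}
\item Compute the fused window estimator $\hat z$ with $m=0$.
\item Let $\mu_{kj}$ be a median of column $j$ over the rows labelled $k$.
\item For each row $i$ and each pair $k\ne k'$, compute
\[
T_i(k,k')=\sum_{j=1}^p v\big(|\mu_{kj}-\mu_{k'j}|\big)\,\sign\Big\{(\mu_{kj}-\mu_{k'j})\Big(X_{ij}-\frac{\mu_{kj}+\mu_{k'j}}2\Big)\Big\}.
\]
\item Give row $i$ the label $k$ if $T_i(k,k')>0$ for all $k'\ne k$. If there is no such $k$, keep $\hat z_i$.
\end{enumerate}
In the \emph{leave-one-out} version, the medians used for row $i$ come from running steps 1 and 2 without row $i$. The clusters of that run are renamed by largest overlap with $\hat z$.
\end{algorithm}

Since $T_i(k,k')=-T_i(k',k)$, at most one label qualifies in step 4. For Theorem~\ref{thm:six} we use the leave-one-out version with
\begin{equation}\label{eq:w1}
v(d)=\frac{\one\{d\ge\Delta-2b'\}}{G\big(\max\{d/2-b',\ \Delta-b'-d/2\}\big)},
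\end{equation}
where the constant $b'$ is slightly larger than $b$. For Theorem~\ref{thm:log} we use the plain version with
\begin{equation}\label{eq:w2}
v(d)=\exp\{\lambda\min(d,\Delta)\},\qquad\lambda=\frac{\log\{(1-\varepsilon)/\varepsilon\}}{4b(1+\eta/2)} .
\end{equation}
For Proposition~\ref{prop:noweak} we use the plain version with $v(d)=\one\{d>\Delta/2\}$.

\section{Conclusions}

In the model studied here, clusters can be recovered at any contamination rate below one half, even if no row is clean. The bias of the median sets the scale of every threshold. For standard Gaussian noise and $\varepsilon=0.1$, the values $2b$, $4b$ and $6b$ are about $0.28$, $0.56$ and $0.84$. A convex fusion program reaches $4b$ without being told the contamination rate. Labelling every observation can cost more, because weak features can be disguised as strong ones.

Our lower bounds apply to all estimators, including Huber convex clustering with any weights. We do not claim that this method attains them. Our program is much larger than that of \citet{sun}, and we have not tested it numerically. We also leave open the case of dependent features, the best dependence on $K$, and the exact adaptive threshold when $s/p$ stays bounded away from zero.

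\appendix
\bigskip
\noindent{\bf\LARGE Appendix}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\begin{pmatrix}A&B\\B^\top&E\end{pmatrix}\succeq0\quad\Longrightarrow\quad(x^\top By)^2\le(x^\top Ax)(y^\top Ey).
\end{equation}

\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}

Let $O$ be the set of replaced rows and let $C_k=\{i\notin O:z_i=k\}$. We first define some noise matrices that do not involve the outlying values. Put
\[
N^\pm_{ij}=1-2\cdot\one\{\Omega_{ij}=0,\ \pm W_{ij}\le b\}.
\]
For an ordered pair $k\ne k'$, let $\delta_j=|\theta_{kj}-\theta_{k'j}|$ and let $o_j\in\{+,-\}$ be the sign of $\theta_{kj}-\theta_{k'j}$. If $\delta_j=0$, use the sign of $k-k'$. For rows with $z_i=k$ put
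\[
\xi^{kk'}_{ij}=2\cdot\one\{\Omega_{ij}=0,\ o_jW_{ij}>b-\delta_j/2\}-1-G(\delta_j/2-b).
\]
Each of these matrices has independent centred entries, each entry lying in an interval of length $2$.

\begin{lemma}\label{lem:op}
With probability at least $1-e^{-(n+p)}$, the matrices $N^+$, $N^-$ and all $\xi^{kk'}$ have operator norm at most $\kappa$.
\end{lemma}

\begin{proof}
Let $N$ be one of them. For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(x^\top Ny>\kappa/2)\le e^{-\kappa^2/8}=e^{-4.5(n+p)}$. The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^p$, and $\|N\|_{\rm op}$ is at most twice the maximum of $x^\top Ny$ over these nets \citep[Section 4.4]{vershynin}. Thus $\mathbb P(\|N\|_{\rm op}>\kappa)\le e^{-2(n+p)}$. There are $K(K-1)+2\le n^2\le e^n$ matrices.
\end{proof}

The rest of the proof is deterministic and takes place on this event. Submatrices obey the same bound, so the choice of $O$ does not matter.

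\begin{lemma}\label{lem:feasible}
Constraints \eqref{P1}--\eqref{P4} are feasible for some $h\in\cH$ with $h\le2b$.
\end{lemma}

\begin{proof}
Let $h$ be the largest element of $\cH$ not exceeding $2b$; note that $0\in\cH$. Let $t_{kj}$ be the smallest element of $\cT_j$ that is at least $\theta_{kj}-b$, or $\max\cT_j$ if there is none. Then $X_{ij}<t_{kj}$ implies $X_{ij}<\theta_{kj}-b$. If $X_{ij}>t_{kj}+h$, then $t_{kj}\ne\max\cT_j$, and $X_{ij}-t_{kj}$ is an element of $\cH$ larger than $h$. Hence $X_{ij}>t_{kj}+2b\ge\theta_{kj}+b$. It follows that
\begin{equation}\label{eq:dom}
S_j^\pm(i,t_{kj})\le N_{ij}^\pm\qquad(i\in C_k).
\end{equation}

Set $Z=\sum_k\one_{C_k}\one_{C_k}^\top$, and
\[
Q_j(i,t)=\one\{i\notin O,\ t=t_{z_ij}\},\quad D_j(t,t)=\#\{k:t_{kj}=t\},\quad V_j^\pm(i,t)=Q_j(i,t)N_{ij}^\pm .
\]
Constraints \eqref{P1} and \eqref{P2} hold, and \eqref{eq:dom} gives the linear part of \eqref{P4}. The quadratic form in \eqref{P3} at $(x,y)$ equals $\sum_k\{\sum_{i\in C_k}x_i+y(t_{kj})\}^2\ge0$.

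For \eqref{P4}, let $y$ be indexed by the pairs $(j,t)$ and put $y^{(k)}=(y(j,t_{kj}))_{j\le p}$. The quadratic form at $(x,y)$ equals
\[
\kappa^2\|x_O\|^2+\sum_k\Big\{\kappa^2\|x_{C_k}\|^2+2x_{C_k}^\top N^\pm_{C_k}y^{(k)}+\|y^{(k)}\|^2\Big\},
\]
where subscripts select rows. This is nonnegative because $\|N^\pm_{C_k}\|_{\rm op}\le\kappa$.
\end{proof}

The estimator therefore uses a width $h\le2b$. Windows this narrow cannot be shared between clusters.

\begin{lemma}\label{lem:sound}
For any feasible point with $h\le2b$, there are nonnegative vectors $\beta^{kk'}\in\mathbb R^{C_k}$, $k\ne k'$, such that
\[
\|\beta^{kk'}\|\le\frac{3\kappa\sqrt K}{g}\qquad\text{and}\qquad Z_{il}\le\beta_i^{kk'}+\beta_l^{k'k}\quad(i\in C_k,\ l\in C_{k'}).
\]
\end{lemma}

\begin{proof}
Fix $k\ne k'$. Put $\gamma_j=[G(\delta_j/2-b)]_+$, so that $\|\gamma\|=g_{kk'}$, and put $c_j=(\theta_{kj}+\theta_{k'j})/2$. The windows that fit cluster $k$ badly are those in
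\[
\mathcal B_j^{kk'}=\begin{cases}\{t\in\cT_j:t\le c_j-b\},&o_j=+,\\ \{t\in\cT_j:t>c_j-b\},&o_j=-.\end{cases}
\]
Define
\[
B_{ij}=\sum_{t\in\mathcal B_j^{kk'}}Q_j(i,t),\qquad\beta_i^{kk'}=\|\gamma\|^{-2}\sum_j\gamma_j^2B_{ij}.
\]
The sets $\mathcal B_j^{kk'}$ and $\mathcal B_j^{k'k}$ partition $\cT_j$. By \eqref{P2}, for every $j$,
\[
Z_{il}\le\sum_{t\in\mathcal B_j^{kk'}}Q_j(i,t)+\sum_{t\in\mathcal B_j^{k'k}}Q_j(l,t).
\]
Averaging over $j$ with weights $\gamma_j^2/\|\gamma\|^2$ proves the second claim.

For the first, write $\xi=\xi^{kk'}$ and take $i\in C_k$ and $t\in\mathcal B_j^{kk'}$. Suppose that the entry $(i,j)$ is clean and $o_jW_{ij}>b-\delta_j/2$. If $o_j=+$, then $X_{ij}>c_j+b\ge t+h$. If $o_j=-$, then $X_{ij}<c_j-b<t$. In both cases $S_j^{o_j}(i,t)=1$. So we always have $S_j^{o_j}(i,t)\ge G(\delta_j/2-b)+\xi_{ij}$.

Let $u\in\mathbb R^n$ be nonnegative and supported on $C_k$. Multiply the last inequality by $u_i\gamma_jQ_j(i,t)$, sum over $i$, $j$ and $t\in\mathcal B_j^{kk'}$, and apply the linear part of \eqref{P4}. This gives
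\begin{equation}\label{eq:key}
\|\gamma\|^2\sum_{i\in C_k}u_i\beta_i^{kk'}\le u^\top V^+y^++u^\top V^-y^--\sum_{i\in C_k}\sum_ju_iB_{ij}\gamma_j\xi_{ij},
\end{equation}
where $y^\pm(j,t)=\gamma_j\one\{o_j=\pm,\ t\in\mathcal B_j^{kk'}\}$. Since $D_j\succeq0$ is diagonal with trace at most $K$, we have $(y^\pm)^\top Dy^\pm\le K\|\gamma\|^2$. By \eqref{P4} and \eqref{eq:cs}, each of the first two terms on the right is at most $\kappa\sqrt K\|u\|\|\gamma\|$.

In the last term $B$ depends on the noise, and we control it with \eqref{P3}. By \eqref{eq:cs}, the $j$th column of the $n\times p$ matrix $B$ satisfies $(x^\top B_{\cdot j})^2\le Kx^\top Zx$ for all $x$. Hence $B=Z^{1/2}Y$ for a matrix $Y$ whose columns have norm at most $\sqrt K$. Therefore
\[
\|\diag(u)B\diag(\gamma)\|_*\le\|\diag(u)Z^{1/2}\|_{\rm F}\,\|Y\diag(\gamma)\|_{\rm F}\le\sqrt K\|u\|\|\gamma\|,
\]
where we used $Z_{ii}\le1$. By duality of the nuclear and operator norms, the last term of \eqref{eq:key} is also at most $\kappa\sqrt K\|u\|\|\gamma\|$ in absolute value. Taking $u=\beta^{kk'}$ completes the proof.
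\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\omega=1/(50K)$. For $i\in C_k$ put $\beta_i=\sum_{k'\ne k}\beta_i^{kk'}$. Call row $i$ \emph{good} if $i\notin O$, $\beta_i\le\omega$ and $Z_{ii}\ge1-\omega$, and \emph{bad} otherwise. Lemma~\ref{lem:sound} gives $\sum_{i\notin O}\beta_i^2\le9K^4\kappa^2/g^2$, and \eqref{P1} gives $\sum_i(1-Z_{ii})\le m$. So the number $M$ of bad rows satisfies
\[
M\le m+\frac m\omega+\frac{9K^4\kappa^2}{\omega^2g^2}\le\frac R3
\]
for a suitable universal $C$. Every cluster thus has more than $2M$ good rows.

\emph{Good rows.} If $i$ and $l$ are good and lie in different clusters, then $Z_{il}\le2\omega$. Now let $i\ne i'$ be good rows of the same cluster. Let $x\in\mathbb R^n$ put mass $1/2$ on each of $i$ and $i'$, and mass $1$ on one good row of each other cluster. By \eqref{P1}, \eqref{P3} and \eqref{eq:cs},
\[
K\,x^\top Zx\ge(x^\top Q_1\one)^2\ge K^2(1-\omega)^2,
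\]
so $x^\top Zx\ge K-2K\omega$. The terms of $x^\top Zx$ within clusters sum to at most $K-1+(1+Z_{ii'})/2$. By Lemma~\ref{lem:sound}, the terms between clusters sum to at most $2\sum_lx_l\beta_l\le2K\omega$. Hence $Z_{ii'}\ge1-8K\omega=0.84$. Thus, for good $i$, the set $A_i$ contains all good rows in the cluster of $i$.

Next let $i$ be any row, and let $l\ne l'$ belong to $A_i$. Write $Z$ as the Gram matrix of vectors $w_1,\dots,w_n$ of norm at most one. Then $8/5\le\langle w_i,w_l+w_{l'}\rangle\le(2+2Z_{ll'})^{1/2}$, so $Z_{ll'}\ge7/25>2\omega$. Thus no $A_i$ contains good rows from two clusters.

\emph{Rounding.} We show by induction that each of the $K$ steps selects good rows from a new cluster, and that the number of good rows of this cluster that it misses is at most the number of bad rows that it selects. Before any step there is an untouched cluster, so the selected set has more than $2M$ rows. At most $M$ rows are bad, and by induction at most $M$ good rows were missed earlier. The selected set therefore contains a good row of an untouched cluster $k$, and all its good rows belong to $k$. By the greedy choice it is at least as large as the set of all good rows of $k$. This proves the claim.

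Only the bad rows and the missed good rows can be mislabelled. Hence $\err(\hat z,z)\le2M\le R$.
\end{proof}

\section{Proofs of the Upper Bounds for Exact Recovery}\label{app:exact}

All bounds below are uniform over the class and the contamination. The letter $c$ denotes positive constants that do not depend on $n$, $p$ or $s$.

\begin{lemma}\label{lem:median}
Assume \eqref{eq:regime} and $\liminf\Delta>4b$, and fix $b'>b$. With probability $1-o(1)$, step 1 of Algorithm~\ref{alg} makes $o(n)$ errors and, after the corresponding permutation of labels,
\begin{equation}\label{eq:med}
|\mu_{kj}-\theta_{kj}|\le b'\qquad\text{for all }k,j .
\end{equation}
The same holds simultaneously for all $n$ leave-one-out runs, and renaming by largest overlap makes their permutations agree with that of $\hat z$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:sdp} and a union bound show that all $n+1$ runs make $o(n)$ errors. Every cluster has at least $\alpha n$ rows, so the renaming is correct for large $n$.

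Write $(1-\varepsilon)F(b')=1/2+2\zeta$ with $\zeta>0$. By Hoeffding's inequality, the following holds with probability at least $1-2Kp\,e^{-2\zeta^2\alpha n}=1-o(1)$. In every true cluster and every column, a fraction at least $1/2+\zeta$ of the entries are clean with $W_{ij}\le b'$, and likewise with $W_{ij}\ge-b'$. Each estimated cluster differs from a true one in $o(n)$ rows. So more than half of its entries in column $j$ are at most $\theta_{kj}+b'$, and more than half are at least $\theta_{kj}-b'$.
\end{proof}

Fix a row $i$ with $z_i=k$ and a label $k'\ne k$. Write $T=T_i(k,k')$, $d_j=|\mu_{kj}-\mu_{k'j}|$ and $\delta_j=|\theta_{kj}-\theta_{k'j}|$. The sign in the $j$th term of $T$ is the \emph{vote} of column $j$. Under \eqref{eq:med} we have $|d_j-\delta_j|\le2b'$, and the estimated midpoint $\hat c_j=(\mu_{kj}+\mu_{k'j})/2$ is within $b'$ of the true one. In each case we show that
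\begin{equation}\label{eq:goal}
\mathbb P\{\eqref{eq:med}\text{ holds and }T\le0\}\le e^{-cs}
\end{equation}
for large $n$. Since $nKe^{-cs}\to0$, exact recovery then follows from Lemma~\ref{lem:median}.

\begin{proof}[Proof of Theorem~\ref{thm:six} (upper bound)]
We choose $b'\in(b,\Delta/4)$ and put $x_0=\Delta/2-2b'>0$. If $\Delta>6b$, take $b'$ so close to $b$ that $x_0>b$. If $\Delta\le6b$, then $x_0<b$, and since $\Delta>\Delta^*(\rho)$ we can take $b'$ so close to $b$ that
\begin{equation}\label{eq:slack}
\rho\,G(\Delta/2)+(1-\rho)G(x_0)>0 .
\end{equation}
Condition on the observed rows other than $i$. This fixes the leave-one-out medians and, by row-independence, does not change the law of $(W_i,\Omega_i)$. Suppose that these medians satisfy \eqref{eq:med}.

The set $J=\{j:d_j\ge\Delta-2b'\}$ contains all strong features. For $j\in J$ put
\[
x_j=d_j/2-b'\ge x_0,\qquad y_j=\max\{x_j,\ \Delta-2b'-x_j\}\ge\Delta/2-b'>b .
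\]
The weight \eqref{eq:w1} of column $j$ is $1/G(y_j)$, which lies between $1$ and $1/G(\Delta/2-b')$.

By reflecting the column, assume $\mu_{kj}>\mu_{k'j}$. Then $\theta_{kj}-\hat c_j\ge x_j$. Also $\theta_{kj}-\theta_{k'j}\ge d_j-2b'>0$. For a strong feature we therefore have
\[
\theta_{kj}-\hat c_j\ge\Delta+\theta_{k'j}-\hat c_j\ge\Delta-b'-d_j/2=\Delta-2b'-x_j ,
\]
and hence $\theta_{kj}-\hat c_j\ge y_j$. Let $e_j=y_j$ for strong features and $e_j=x_j$ for the others. The vote is $+1$ whenever the entry is clean and $W_{ij}>-e_j$. So $T$ is at least a sum $T'$ of $|J|$ independent bounded variables with means $G(e_j)/G(y_j)$.

If $x_0>b$, each mean is at least $G(x_0)>0$. Since $|J|\ge s$, Hoeffding's inequality gives \eqref{eq:goal}.

Now let $x_0<b$. Strong features have mean $1$. We claim that every other $j\in J$ has mean at least $G(x_0)/G(\Delta/2)$, which is negative. This is clear if $x_j\ge b$. For $x\in[x_0,b)$ put $y=\Delta-2b'-x$, so that $y-b>b-x$, and put
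\[
r(x)=-\frac{G(x)}{G(y)}=\frac{F(b)-F(x)}{F(y)-F(b)} .
\]
Since $f$ is nonincreasing on $[0,\infty)$,
\[
(\log r)'(x)=-\frac{f(x)}{F(b)-F(x)}+\frac{f(y)}{F(y)-F(b)}\le-\frac1{b-x}+\frac1{y-b}<0 .
\]
Thus $r$ is largest at $x_0$, where $y=\Delta/2$. This proves the claim. By \eqref{eq:slack} and $s/p\to\rho$,
\[
\mathbb E T'\ge s+(p-s)\frac{G(x_0)}{G(\Delta/2)}\ge cp
\]
for large $n$. Hoeffding's inequality again gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log} (upper bound)]
Here $\Delta\to\infty$. The medians may depend on row $i$, so we bound $T$ by a quantity that does not involve them. The value of $\lambda$ in \eqref{eq:w2} satisfies $(1-\varepsilon)e^{-2b\lambda}>\varepsilon e^{2b\lambda}$. We can therefore fix $b'>b$ and a large constant $\delta_0>2b'$ such that
\[
\nu=\chi e^{-2b'\lambda}-(1-\chi)e^{2b'\lambda}>0,\qquad\text{where }\chi=(1-\varepsilon)\,\mathbb P\{|W_{ij}|<\delta_0/2-b'\}.
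\]
Let $I_j$ be the indicator that the entry $(i,j)$ is clean with $|W_{ij}|<\delta_0/2-b'$. Put $\bar v_j=\exp\{\lambda\min(\delta_j,\Delta)\}$ and $J=\{j:\delta_j\ge\delta_0\}$. Both are deterministic.

Under \eqref{eq:med}, the ratio $v(d_j)/\bar v_j$ lies in $[e^{-2b'\lambda},e^{2b'\lambda}]$, and a column $j\in J$ with $I_j=1$ votes $+1$. Hence
\[
T\ge T'-p\,e^{\lambda(\delta_0+2b')},\qquad T'=\sum_{j\in J}\bar v_j\big\{I_je^{-2b'\lambda}-(1-I_j)e^{2b'\lambda}\big\}.
\]
Let $H=\sum_{j\in J}\bar v_j$. Then $\mathbb ET'=\nu H$ and $\sum_{j\in J}\bar v_j^2\le e^{\lambda\Delta}H$. Once $\Delta\ge\delta_0$, we also have $H\ge se^{\lambda\Delta}$. By Hoeffding's inequality,
\[
\mathbb P(T'\le\nu H/2)\le\exp(-cHe^{-\lambda\Delta})\le e^{-cs}.
\]
Finally, $\lambda\Delta\ge\frac{1+\eta}{1+\eta/2}\log(p/s)$, so $H/p\to\infty$. For large $n$, the events \eqref{eq:med} and $T'>\nu H/2$ therefore imply $T>0$. This proves \eqref{eq:goal}.
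\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noweak}]
Fix $b'\in(b,\Delta/4)$. Under \eqref{eq:med}, the condition $d_j>\Delta/2$ selects exactly the strong features, and for these $\mu_{kj}-\mu_{k'j}$ has the sign $o_j$ of $\theta_{kj}-\theta_{k'j}$. Such a column votes $+1$ whenever its entry is clean and $o_jW_{ij}>b'-\Delta/2$. So $T$ is at least a sum of $s$ or more independent signs, which do not involve the medians and have mean $G(\Delta/2-b')>0$. Hoeffding's inequality gives \eqref{eq:goal}.
\end{proof}

\end{document}
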